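# Elicitation without Expected Arbitrage

Claude

*Autonomous unpublished manuscript*

## Abstract

Experts paid by a proper scoring rule can often profit by colluding. Neyman and Roughgarden asked whether a strictly proper contract can exclude *expected arbitrage*: a joint misreport that raises a coalition's expected total payment according to all of its members. We show that, among real-analytic contracts, this is possible if and only if there are at most three experts. The impossibility for four or more experts also holds under weaker local smoothness conditions, and for arbitrary scoring rules with arbitrary side payments. The proof starts from a projection argument: a coalition's payment must agree with that of a single forecast in the convex hull of its members' beliefs. For any number of experts and outcomes, we also give an explicit contract that excludes expected arbitrage whenever forecasts have a fixed finite precision. Wholly irregular contracts on the full simplex remain open for four or more experts.

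## 1 Introduction

A strictly proper scoring rule makes honesty optimal for one forecaster [Savage, 1971]. It does not protect a panel. Experts who disagree can all submit a compromise forecast and earn more in total, whatever the outcome [Chun and Shachter, 2011].

Neyman and Roughgarden [2022] removed this sure profit by letting each payment depend on everyone's report. A coalition may nevertheless accept a loss in some outcomes if each member expects it to gain. They called this **expected arbitrage** and asked whether a strictly proper contract can exclude it (their Question 5.2).

We approach the question through an idea from label-free calibration. Kong et al. [2026] collect the explanations compatible with a trusted predictor into a convex set. A forecast can be improved under all of them exactly when it lies outside that set, and projection supplies the improvement.

A coalition faces the same problem, with the convex hull of its members' beliefs as the compatible set. To prevent an improvement, a continuous contract must pay the coalition as though it had reported one **pooled belief** in this set. We show that smooth contracts cannot meet these requirements for all the overlapping coalitions of four experts.

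**Example 1.1 (Three Experts and Four).** Let the outcome be $\omega\in\{0,1\}$ and let $s(p)=-(\omega-p)^2$. Seat the experts in a circle, and pay expert $i$ the amount $s(p_i)-s(p_{i+1})$.

- With three experts, the pair $\{1,2\}$ receives $s(p_1)-s(p_3)$. Expert 2 cannot affect this total, and expert 1 expects any change in her own report to lower it.
- With four experts, the pair $\{1,3\}$ receives $s(p_1)+s(p_3)$ plus terms outside its control. If their beliefs are $0.2$ and $0.6$, they gain $0.08$ for certain by both reporting $0.4$.

The circle protects a pair by making one member offset the other's bets. Offsetting an expert twice would reward a triple for her errors. Three experts form three pairs, so each need be offset only once. Four experts form six.

### 1.1 Our Contributions

- **A Sharp Threshold.** For any number of outcomes, a strictly proper real-analytic contract without expected arbitrage exists exactly when there are at most three experts (Corollary 3.5).
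- **A Local Impossibility Theorem.** With four or more experts, regularity near a single consensus report already forces expected arbitrage by two or three experts (Theorem 3.4). One of the three classes we treat needs no continuity.
- **A Solution at Every Finite Precision.** For any number of experts and outcomes, one explicit contract excludes expected arbitrage on any prescribed finite set of forecasts. On the full simplex, it makes the effect of expected arbitrage on a coalition's mean forecast arbitrarily small (Theorem 3.3).

### 1.2 Related Work

**Collusion among Forecasters.** Chun and Shachter [2011] exhibited sure arbitrage in standard elicitation mechanisms. Chen et al. [2014] studied arbitrage in wagering. Freeman et al. [2020] excluded sure arbitrage for binary forecasts bounded away from $0$ and $1$, and Neyman and Roughgarden [2022] did so in general; see also Neyman [2024, Chapter 4]. Our finite-precision contract borrows their idea of making a coalition's total depend only on its mean report.

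**Randomized Mechanisms.** Edwards [2024] announces a positive answer to the question using randomized mechanisms. We neither use nor assess those arguments, and we work with deterministic contracts, as in the original question. For risk-neutral experts, a randomized contract with integrable payments is equivalent to its mean. Theorem 3.4 applies whenever that mean is regular.

**Projection and Incentives.** Improvement by projection goes back to de Finetti; see Predd et al. [2009]. We take the compatible-set formulation from Kong et al. [2026]. The circular contract closes the chain of score differences of Hanson [2003] into a cycle. For two experts it is the competitive rule of Kilgour and Gerchak [2004]. Our second contract has the welfare-sharing form of Groves [1973].

## 2 Problem Formulation

**Setup.** There are $m\ge2$ experts and $n\ge2$ outcomes. Let $\Delta\subset\mathbb R^n$ be the probability simplex. At a report profile $P=(p_1,\dots,p_m)\in\Delta^m$, a *contract* specifies a real payment to each expert in each outcome. Write $\Pi_i(P;y)$ for the expected payment to expert $i$ under belief $y$. This is affine in $y$.

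The contract is *strictly proper* if
$$\Pi_i(p_i,P_{-i};p_i)>\Pi_i(r,P_{-i};p_i)\qquad\text{for all } i,\ P \text{ and } r\ne p_i .$$
For a coalition $C$, put $W_C=\sum_{i\in C}\Pi_i$.

**Definition 2.1 (Expected Arbitrage).** A coalition $C$ has an *expected arbitrage* from $P$ to $Q$ if these profiles agree outside $C$ and
$$W_C(Q;p_i)\ge W_C(P;p_i)\qquad\text{for all }i\in C,$$
with at least one inequality strict. The arbitrage is *strict* if all the inequalities are strict.

Thus an expected arbitrage is an improvement over the whole **compatible set** $\operatorname{conv}\{p_i:i\in C\}$. Our constructions address all expected arbitrages, and our impossibility theorem produces strict ones.

**Problem Statement.** For which $m$ and $n$ is there a strictly proper contract with no expected arbitrage?

### 2.1 Regularity near a Consensus

Fix a forecast $t$ in the relative interior of $\Delta$ and a vector $v\neq0$ whose coordinates sum to zero. Restrict beliefs and reports to $\{t+zv:z\in J\}$, where $J$ is a small open interval around $0$. In these scalar coordinates,
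$$\Pi_i(z;y)=u_i(z)+x_i(z)\,y,\qquad z\in J^m. \tag{1}$$
We call $x_i$ the *exposure* of expert $i$ and write $X_C=\sum_{i\in C}x_i$. The profile $z=0$ is the consensus at $t$.

**Definition 2.2 (Regular Contract).** A contract is *regular* if, for some choice of $t,v,J$, at least one of the following holds.

- **(R1) Smooth, with incentives of finite order.** All $u_i,x_i$ are $C^\infty$. For each $i$, some derivative $\partial_i^{\,r}x_i(0)$ with $r\ge1$ is nonzero.
- **(R2) Differentiable at one point.** Each $x_i$ is differentiable at $0$, and $\partial_ix_i(0)>0$.
- **(R3) Scores with side payments.** Each payment has the form $\Pi_i(z;y)=s_i(z_i;y)+g_i(z_{-i};y)$, with both terms affine in $y$ and otherwise arbitrary.

Strict properness makes $x_i$ strictly increasing in $z_i$. Hence every strictly proper contract that is real-analytic near an interior consensus satisfies (R1). The contracts of Neyman and Roughgarden satisfy all three conditions.

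## 3 Solution and Theoretical Guarantees

### 3.1 The Condition for No Arbitrage: A Pooled Belief

Use the coordinates (1). Fix a coalition $C$ and the reports outside it. Let $\Gamma(q;y)$ be the coalition's total when all members report $q$, and let $D(q)$ be its slope in $y$.

**Lemma 3.1.** *Suppose $C$ has no strict expected arbitrage. Let $z$ be a profile with the fixed outside reports, and put $a=\min_{i\in C}z_i$ and $b=\max_{i\in C}z_i$.*

1. *$W_C(z;q)\le\Gamma(q;q)$ for every $q\in J$. In particular, $\Gamma$ is a proper scoring rule.*
2. *$D(a')\le X_C(z)\le D(b')$ for all $a'<a$ and $b'>b$ in $J$.*
3. *If $D$ is continuous, some $q\in[a,b]$ satisfies $W_C(z;\cdot)=\Gamma(q;\cdot)$. The profile $z$ then maximizes $W_C(\cdot\,;q)$ over the coalition's reports.*

We call such a $q$ a *pooled belief*. Part 2 is the projection step. If the coalition's exposure corresponds to a forecast outside $[a,b]$, moving that forecast toward the interval helps under every compatible belief. Conversely, a pooled belief at every profile rules out strict expected arbitrage.

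### 3.2 Two Constructions

**Proposition 3.2.** *Let $m\in\{2,3\}$ and let $s$ be a real-valued strictly proper scoring rule on $\Delta$. With indices taken modulo $m$, the contract*
$$\Pi_i(P;y)=s(p_i;y)-s(p_{i+1};y)$$
*is strictly proper and has no expected arbitrage.*

For larger panels, fix $\kappa>0$, write $\sigma=\sum_{j}p_j$, and define
$$\Pi_i(P;y)=e^{\kappa\|\sigma\|^2/2}\,\bigl(1+\kappa\langle\sigma,\;y-p_i\rangle\bigr). \tag{2}$$
The norm is Euclidean. The payment in an outcome is obtained by taking $y$ to be that outcome's indicator vector.

**Theorem 3.3.** *For all $m,n$, contract (2) is strictly proper and has the following properties.*

1. *Every expected arbitrage moves the coalition's mean report by less than $\kappa^{-1/2}$.*
2. *If beliefs and reports lie in a finite set $B\subset\Delta$, there is no expected arbitrage once $\kappa$ is large enough. When all probabilities are multiples of $1/N$, it suffices that $\kappa\ge mN^2$.*

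### 3.3 Theoretical Guarantees

On the full simplex, no regular contract can eliminate the remaining arbitrage.

**Theorem 3.4.** *Let $m\ge4$ and $n\ge2$. Every regular, strictly proper contract admits a strict expected arbitrage by a coalition of two or three experts.*

Taking $s$ to be the quadratic score in Proposition 3.2 gives the matching construction.

**Corollary 3.5.** *For each $n\ge2$, there is a strictly proper contract that is real-analytic on interior profiles and has no expected arbitrage if and only if $m\le3$.*

The proof of Theorem 3.4 follows the counting in Example 1.1. In each pair, one expert's influence on the total must be negligible in a suitable sense. Four experts form six pairs, so some expert $k$ is negligible in two of them, say $\{i,k\}$ and $\{j,k\}$. The identity
$$W_{ijk}=W_{ik}+W_{jk}-\Pi_k \tag{3}$$
then shows that the triple gains when $k$ misreports.

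Case (R1) takes the most work, because the three terms in (3) may vanish to different orders. Complete proofs appear in Appendix A.

## 4 Discussion

**Limitations.** We settle the question for at most three experts, for finite forecast sets, and for regular contracts. We do not settle it for completely arbitrary contracts on the full simplex with $m\ge4$. Any positive example there must violate all of (R1)–(R3) at every interior consensus and in every direction.

The payments in (2) also span a range exponential in $\kappa$. After rescaling to a fixed budget, the incentives at some profiles are very weak.

**Future Work.** It would be useful to know whether continuity alone suffices in Theorem 3.4, and whether the finite-precision guarantee is possible with a payment range polynomial in $N$.

## References

- Y. Chen, N. R. Devanur, D. M. Pennock, and J. W. Vaughan. Removing arbitrage from wagering mechanisms. *EC*, 2014.
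- S. Chun and R. D. Shachter. Strictly proper mechanisms with cooperating players. *UAI*, 2011.
- J. Edwards. Strictly proper scoring mechanisms without expected arbitrage. arXiv:2409.07046, 2024.
- R. Freeman, D. M. Pennock, D. Peters, and B. Waggoner. Preventing arbitrage from collusion when eliciting probabilities. *AAAI*, 2020.
- T. Groves. Incentives in teams. *Econometrica*, 1973.
- R. Hanson. Combinatorial information market design. *Information Systems Frontiers*, 2003.
- D. M. Kilgour and Y. Gerchak. Elicitation of probabilities using competitive scoring rules. *Decision Analysis*, 2004.
- Y. Kong, M. Song, Y. Wang, and Y. Wu. Calibration without ground truth. arXiv:2601.19862, 2026.
- E. Neyman. *Algorithmic Bayesian Epistemology*. PhD thesis, arXiv:2403.07949, 2024.
- E. Neyman and T. Roughgarden. Strictly proper contract functions can be arbitrage-free. *AAAI*, 2022. arXiv:2109.01308.
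- J. B. Predd, R. Seiringer, E. H. Lieb, D. N. Osherson, H. V. Poor, and S. R. Kulkarni. Probabilistic coherence and proper scoring rules. *IEEE Transactions on Information Theory*, 2009.
- L. J. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 1971.

## A Proofs of the Main Results

### A.1 More Preliminaries: Proper Rules on an Interval

Let $A(p;y)=u(p)+x(p)y$ be *proper* on $J$, meaning that $A(r;p)\le A(p;p)$ for all $p,r$. The following facts are standard [Savage, 1971].

For $p<p'$, the affine function $A(p';\cdot)-A(p;\cdot)$ is nonpositive at $p$ and nonnegative at $p'$. Therefore
$$A(p';y)-A(p;y)=\delta\,(y-\pi),\qquad \delta=x(p')-x(p)\ge0,\quad \pi\in[p,p']. \tag{4}$$
If $A$ is strictly proper, then $\delta>0$ and $p<\pi<p'$.

The function $p\mapsto A(p;p)$ is convex with subgradient $x(p)$. Integrating gives
$$u(p)-u(0)=\int_0^p\bigl(x(r)-x(p)\bigr)\,dr. \tag{5}$$
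If $A$ is differentiable, the first-order condition gives
$$\partial_pA(p;y)=x'(p)(y-p),\qquad x'(p)\ge0. \tag{6}$$

### A.2 Proof of Lemma 3.1

If Part 1 failed, a coalition whose members all believe $q$ would have a strict expected arbitrage by reporting $z$.

For Part 2, suppose $X_C(z)<D(a')$ with $a'<a$. The affine function $\Gamma(a';\cdot)-W_C(z;\cdot)$ has positive slope, and it is nonnegative at $a'$ by Part 1. It is therefore positive on $[a,b]$, so jointly reporting $a'$ is a strict expected arbitrage. The upper bound is symmetric.

For Part 3, continuity and Part 2 give $q\in[a,b]$ with $D(q)=X_C(z)$. Then $\Gamma(q;\cdot)-W_C(z;\cdot)$ is constant. It is nonnegative by Part 1, and a positive value would be a strict expected arbitrage. Hence it is zero. Maximality follows from Part 1. ∎

### A.3 Proofs for the Constructions

**Proof of Proposition 3.2.** Expert $i$ affects only the first term of her payment. The contract is thus strictly proper, and no single expert has an expected arbitrage. The whole panel always receives zero.

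The remaining coalitions are the pairs $\{i,i+1\}$ when $m=3$. Their total is $s(p_i;y)-s(p_{i+2};y)$. A deviation that keeps $p_i$ changes nothing. Any other deviation strictly lowers the total under belief $p_i$. ∎

**Proof of Theorem 3.3.** Let $\Phi(\sigma)=e^{\kappa\|\sigma\|^2/2}$, which is strictly convex. Then
$$\Pi_i(P;y)=\Phi(\sigma)+\langle\nabla\Phi(\sigma),y-p_i\rangle\le\Phi\Bigl(y+\sum_{j\ne i}p_j\Bigr),$$
with equality exactly when $p_i=y$. This proves strict properness.

Consider an expected arbitrage from $P$ to $Q$ by a coalition of size $c$. Strict properness forces $c\ge2$. Let $\bar p$ and $\bar q$ be the coalition's mean reports, and set
$$d=c(\bar q-\bar p),\qquad \tau=\kappa\langle\sigma+d,d\rangle .$$
Summing (2) over the coalition gives
$$W_C(P;\bar p)=c\,\Phi(\sigma),\qquad W_C(Q;\bar p)=c\,\Phi(\sigma+d)\,(1-\tau/c).$$
Averaging the inequalities of Definition 2.1 shows that the second quantity exceeds the first. In particular, $d\neq0$.

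We have $\Phi(\sigma+d)/\Phi(\sigma)=e^{\tau-\kappa\|d\|^2/2}$. Also, $e^\tau(1-\tau/c)$ is maximized at $\tau=c-1$. Hence
$$1<\frac{e^{c-1}}{c}\,e^{-\kappa\|d\|^2/2},\qquad\text{so}\qquad 0<\|d\|^2<\frac{2c}{\kappa}. \tag{7}$$
It follows that $\|\bar q-\bar p\|^2<2/(c\kappa)\le1/\kappa$, which is Part 1.

On a finite set $B$, only finitely many nonzero vectors $d$ can occur, so (7) fails for large $\kappa$. On the $1/N$ grid, the coordinates of $d$ are multiples of $1/N$ and sum to zero. Thus $\|d\|^2\ge2/N^2$, contradicting (7) when $\kappa\ge mN^2$. ∎

### A.4 Proof of Theorem 3.4 under (R1)

In this subsection and the next two, suppose that no pair or triple has a strict expected arbitrage. Freeze all but four experts at the report $0$. This preserves each regularity condition, so we may take $m=4$.

The *order* of a smooth function is the degree of its first nonzero Taylor term at the origin, or $\infty$ if there is none. We count $y$ among the variables. If $F$ has order at least $N$, then as $h\downarrow0$ the functions $h^{-N}F(h\,\cdot)$ converge locally uniformly, with all derivatives, to the degree-$N$ Taylor part of $F$.

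**Step 1: choose a leader in each pair.** Fix a pair $\{i,k\}$, and let $o\in\mathbb R^2$ denote the other two reports. Put
$$F(z_i,z_k,o;y)=W_{ik}(z_i,z_k,o;y)-W_{ik}(0,0,o;y).$$
If $F$ has infinite order, call either member the *leader* and the other the *follower*.

Otherwise, let $\hat F=\hat U(z)+\hat X(z)y$ be the first nonzero Taylor part of $F$. For fixed $o$, write
$$\hat F(q,q,o;y)=V_o(q)+D_o(q)\,y .$$
This is a proper rule on $\mathbb R$, by rescaling Lemma 3.1(1). Hence $D_o$ is nondecreasing and $V_o'(q)=-qD_o'(q)$.

For $z\in\mathbb R^4$ and small $h>0$, let $hq_h$ be a pooled belief of the pair at the profile $hz$. Then $q_h$ lies between $z_i$ and $z_k$. Every limit point $q$ of $q_h$ satisfies
$$\hat X(z)=D_o(q),\qquad \hat U(z)=V_o(q). \tag{8}$$

If $D_o$ is constant, then so is $V_o$. Both vanish at $0$, so (8) gives $\hat F(\cdot,\cdot,o;\cdot)=0$. Since $\hat F\ne0$, the set
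$$O=\{o: D_o\text{ is nonconstant}\}$$
is nonempty. Its complement is defined by polynomial equations, so $O$ is dense.

Fix $o\in O$. The polynomial $D_o$ is strictly increasing. Therefore (8) determines a unique $q=q(z_i,z_k)$, and $q_h\to q$.

We claim that $q(z_i,z_k)$ is a polynomial. Let $r=\deg D_o$, so that $\deg V_o=r+1$. For an indeterminate $T$, the degree of the field extension $\mathbb R(T)/\mathbb R(D_o,V_o)$ divides both $r$ and $r+1$. It thus equals $1$, and
$$T=\frac{A(D_o(T),V_o(T))}{B(D_o(T),V_o(T))}$$
for some polynomials $A,B$, with the denominator not identically zero.

The polynomial $B(\hat X,\hat U)$ in $(z_i,z_k)$ is nonzero, as its restriction to $z_i=z_k$ shows. By (8), the rational function $\rho=A(\hat X,\hat U)/B(\hat X,\hat U)$ satisfies $D_o(\rho)=\hat X$. So $\rho$ is integral over $\mathbb R[z_i,z_k]$. This ring is integrally closed, and therefore $\rho$ is a polynomial. Injectivity of $D_o$ gives $q=\rho$ everywhere, proving the claim.

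A polynomial that always lies between $z_i$ and $z_k$ has degree at most one. Thus
$$q=\lambda z_i+(1-\lambda)z_k\qquad\text{for some }\lambda\in[0,1].$$

By (6), both $\partial_i\partial_k\Pi_i$ and $\partial_i\partial_k\Pi_k$ vanish where $z_i=z_k=y$. The same is then true of $\partial_i\partial_k\hat F$. By (8), this last derivative equals $-\lambda(1-\lambda)D_o'(y)$ there. Hence $\lambda\in\{0,1\}$.

It follows that the polynomial $\partial_i\hat X\cdot\partial_k\hat X$ vanishes for every $o$. One of its factors is therefore identically zero. Name the experts so that $\partial_k\hat X=0$, and call $i$ the leader and $k$ the follower. Then $\hat X(z)=D_o(z_i)$. Together with Lemma 3.1(3), this gives, whenever $o\in O$,
$$\partial_kW_{ik}(hz;hq_h)=0\qquad\text{and}\qquad q_h\to z_i . \tag{9}$$

**Step 2: find an expert who follows twice.** Among the six pairs, some expert $k$ is the follower of two experts $i$ and $j$. Restrict attention to profiles with
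$$z_i=z_j=a,\qquad z_k=s,\qquad\text{fourth report }w .$$
For $e\in\{i,j,k\}$, define $\ell_e(a,s,w;y)=\partial_k\Pi_e(z;y)$. Let $M$ be the least order of these three functions. By (6) and (R1), $\ell_k$ has finite order, so $M<\infty$. Let $\hat\ell_e$ be the degree-$M$ Taylor parts, which are not all zero.

We have
$$\hat\ell_i+\hat\ell_k=0\quad\text{and}\quad\hat\ell_j+\hat\ell_k=0\qquad\text{at }y=a. \tag{10}$$
For a pair whose function $F$ has infinite order, the corresponding sum vanishes identically. Otherwise, divide the equation in (9) by $h^M$ and let $h\downarrow0$. This proves the identity for $(a,w)$ in the dense set $O$, and hence everywhere.

**Step 3: show that the follower's own incentive appears at order $M$.** At the profiles under consideration, Lemma 3.1(1) for the pair $\{i,j\}$ gives $\partial_jW_{ij}(z;a)=0$. Equation (6) gives $\partial_j\Pi_j(z;a)=\partial_i\Pi_i(z;a)=0$. Consequently $\partial_j\Pi_i(z;a)=0$, and the chain rule yields
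$$\frac{d}{da}\,\Pi_i(z;a)=x_i(z).$$
Differentiate this in $s$, and put $\psi(a,s,w)=\ell_i(a,s,w;a)$. We obtain $\partial_a\psi=\partial_kx_i$, that is,
$$\ell_i=\psi+(y-a)\,\partial_a\psi .$$
The same relation holds between the degree-$M$ parts of $\ell_i$ and $\psi$. So if $\hat\ell_i$ vanishes at $y=a$, it vanishes identically. The same argument applies to $\hat\ell_j$.

If $\hat\ell_k$ were zero, (10) would now force all three parts to be zero. Hence $\hat\ell_k\neq0$. By (6),
$$\hat\ell_k=\delta(a,s,w)\,(y-s)$$
for a nonzero polynomial $\delta\ge0$.

**Step 4: let the triple collude.** Apply Lemma 3.1(1) to $\{i,j,k\}$ with common belief $a$, letting only $k$ change her report to $b>a$. After rescaling,
$$\int_a^b(\hat\ell_i+\hat\ell_j+\hat\ell_k)(a,s,w;a)\,ds\le0\qquad\text{for all }a<b\text{ and }w .$$
By (10), the integrand is $-\hat\ell_k(a,s,w;a)=\delta(a,s,w)(s-a)$, which is nonnegative. Thus $\delta$ vanishes on the open set $\{s>a\}$. This contradicts $\delta\neq0$. ∎

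### A.5 Proof of Theorem 3.4 under (R2)

Let $C$ be a pair or triple containing $k$, with outside reports equal to $0$. Apply Lemma 3.1(2) to the profile in which $k$ reports $h>0$ and everyone else reports $0$. Since $D$ is continuous at $0$, the exposure $X_C$ at this profile is at least $X_C(0)$. Therefore
$$\partial_kX_C(0)\ge0. \tag{11}$$

Fix a pair $\{i,k\}$, with the other reports equal to $0$. Put $\alpha=\partial_iX_{ik}(0)$ and $\beta=\partial_kX_{ik}(0)$. We claim that $\alpha\beta=0$.

Suppose instead that both are positive. Consider the reports $z_i=h\beta$ and $z_k=-h\alpha$ as $h\downarrow0$. Then
$$X_{ik}(z)-X_{ik}(0)=o(h). \tag{12}$$
Write $U(z_i,z_k)=W_{ik}(z;0)-W_{ik}(0;0)$. By (5) and differentiability,
$$u_i(z_i,r)-u_i(0,r)=-\tfrac12\,\partial_ix_i(0)\,z_i^2+o(h^2)\qquad\text{for }r\in\{0,z_k\}.$$
The analogous estimate holds for $u_k$. Adding the two gives
$$U(z_i,z_k)=U(z_i,0)+U(0,z_k)+o(h^2). \tag{13}$$

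Lemma 3.1(1) at belief $0$ gives $U(0,z_k)\le0$. Next, set $q=h\alpha\beta/(\alpha+\beta)$, so that $D(q)-X_{ik}(z_i,0)=o(h)$. Lemma 3.1(1) at belief $q$, followed by (5) for $\Gamma$, gives
$$U(z_i,0)\le U(q,q)+q\bigl(D(q)-X_{ik}(z_i,0)\bigr)=-\tfrac12(\alpha+\beta)q^2+o(h^2).$$
By (12) and (13), $W_{ik}(z;y)<W_{ik}(0;y)$ at both $y=z_i$ and $y=z_k$ when $h$ is small. Moving from $z$ to $0$ is then a strict expected arbitrage. This proves the claim.

Each of the six pairs thus has a member whose derivative vanishes. So for some distinct $i,j,k$, we have $\partial_kX_{ik}(0)=\partial_kX_{jk}(0)=0$. Identity (3) gives
$$\partial_kX_{ijk}(0)=-\partial_kx_k(0)<0,$$
contradicting (11). ∎

### A.6 Proof of Theorem 3.4 under (R3)

Fix a pair $\{i,k\}$, with the other reports equal to $0$. By (R3),
$$W_{ik}(z;y)=A(z_i;y)+B(z_k;y).$$
Lemma 3.1(1), applied to deviations by one member, shows that $A$ and $B$ are proper. Their slopes $x_A,x_B$ are nondecreasing.

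Call a point of $J$ a *growth point* of a slope if that slope is constant on no neighborhood of the point. We claim that at least one of the two slopes has only finitely many growth points. Suppose both have infinitely many.

*Case 1: both slopes are continuous.* Choose distinct growth points of $x_A$ and $x_B$. After exchanging roles if necessary, assume the first is smaller. By continuity, there are reports $p<p'<r'<r$ such that
$$x_A(p')-x_A(p)=x_B(r)-x_B(r')=\delta>0 .$$
By (4), moving from $(p,r)$ to $(p',r')$ changes the total by
$$\delta(y-\pi_1)-\delta(y-\pi_2)=\delta(\pi_2-\pi_1)>0 .$$
This is a strict expected arbitrage.

*Case 2: one slope has a jump.* Say $x_A$ jumps by $\alpha_0>0$ at $t_1$. Choose a growth point $t_2\ne t_1$ of $x_B$. After reflecting $J$ if necessary, assume $\gamma=t_2-t_1>0$.

For small $\varepsilon,\eta\in(0,\gamma/4)$, move from $(t_1-\varepsilon,\,t_2+\eta)$ to $(t_1+\varepsilon,\,t_2-\eta)$. By (4), the total changes by
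$$\alpha_\varepsilon(y-\pi_1)-\beta_\eta(y-\pi_2),\qquad |\pi_1-t_1|\le\varepsilon,\quad|\pi_2-t_2|\le\eta .$$
Here $\alpha_0\le\alpha_\varepsilon\le L$ and $0<\beta_\eta\le L$, for a constant $L$. At the two members' beliefs, the change is at least
$$\beta_\eta\gamma/2-2L\varepsilon\qquad\text{and}\qquad\alpha_0\gamma/2-2L\eta,$$
respectively. Choose $\eta$ to make the second quantity positive, and then $\varepsilon$ to make the first positive. This is again a strict expected arbitrage, and the claim follows.

By (4), a proper rule is constant on any interval where its slope is constant. So each pair has a member in whose report the pair's total is a step function with finitely many steps. Some expert $k$ plays this role in two pairs, $\{i,k\}$ and $\{j,k\}$.

Keep all other reports at $0$. Choose $0<s<s'$ in an interval on which both $W_{ik}$ and $W_{jk}$ are constant in $z_k$. By (3) and (4), changing $z_k$ from $s$ to $s'$ changes $W_{ijk}$ by $\delta(\pi-y)$, with $\delta>0$ and $\pi>s$. This is positive at the triple's beliefs $0,0,s$. The triple therefore has a strict expected arbitrage, a contradiction. ∎
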